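# A short proof of the variance formula for randomized likelihood equations in the Ornstein–Uhlenbeck model with measurement error

Claude

*Autonomous unpublished manuscript*

**Abstract:** An Ornstein–Uhlenbeck process is observed at $n+1$ equispaced sites of $[0,1]$ with Gaussian noise of known variance, and its variance $b$ and inverse range $\theta$ are sought in a compact rectangle. Girard (2006) showed that when the trace in the likelihood equation is estimated from a fixed number $n_{\mathrm R}$ of Gaussian vectors, consistent roots still estimate $b\theta$ at rate $n^{-1/4}$, with asymptotic variance multiplied by $1+1/n_{\mathrm R}$. We give a short, self-contained proof. A discrete maximum principle removes $\theta$ from the score, and one algebraic identity then yields consistency and asymptotic normality together. In particular, consistency of the root need not be assumed. The same argument proves consistency of the maximizers of the randomized likelihood. It also shows that one further assertion of that paper, that the joint maximizer in $(b,\theta)$ is an approximate root, fails for some rectangles. We prove it under an explicit condition on the rectangle, and on every rectangle for a slightly modified criterion.

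**Key words and phrases:** asymptotic normality, consistency, discrete maximum principle, infill asymptotics, measurement error, Ornstein–Uhlenbeck process, randomized trace.

## 1. Introduction

Let $Z$ be a centered Gaussian process with covariance $b\exp\{-\theta|s-t|\}$. It is observed at the sites $i/n$, $i=0,\dots,n$, with independent $N(0,1)$ errors. The data vector is therefore

$$\mathbf y\sim N(0,\;b_0K(\theta_0)+I),\qquad K(\theta)_{ij}=e^{-\theta|i-j|/n}.\tag{1.1}$$

The true parameter is interior to a search domain $D=[\underline b,\overline b]\times[\underline\theta,\overline\theta]\subset(0,\infty)^2$. When both parameters are unknown, the quantity that can be estimated consistently is $c_0=b_0\theta_0$ (Ying (1991)).

With the influence matrix $A_\theta(b)=(I+b^{-1}K(\theta)^{-1})^{-1}$, minus twice the log likelihood is, up to a constant,

$$l(b,\theta)=\mathbf y'[I-A_\theta(b)]\mathbf y-\operatorname{logdet}[I-A_\theta(b)].$$

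Its derivative in $b$, denoted $S_\theta(b)$, involves $\operatorname{tr}A_\theta(b)$. The randomized method draws independent $N(0,I)$ vectors $\mathbf w^1,\dots,\mathbf w^{n_{\mathrm R}}$ once, independently of $\mathbf y$, and replaces $\operatorname{tr}N$ by

$$Q(N)=\frac1{n_{\mathrm R}}\sum_{r=1}^{n_{\mathrm R}}\mathbf w^{r\prime}N\mathbf w^r .$$

This gives the randomized score

$${}^{\mathrm R}S_\theta(b)=\frac1b\Big\{Q(A_\theta(b))-\mathbf y'A_\theta(b)[I-A_\theta(b)]\mathbf y\Big\}.\tag{1.2}$$

For a fixed anchor $b_1>0$, Girard (2006) also introduced the criterion

$${}^{\mathrm R}l(b,\theta)=\mathbf y'[I-A_\theta(b)]\mathbf y+\int_{b_1}^b Q(A_\theta(s))\frac{\mathrm ds}{s}-\operatorname{logdet}[I-A_\theta(b_1)],\tag{1.3}$$

whose derivative in $b$ is (1.2). His main theorem says that consistent approximate roots of (1.2) have the limit law of the exact maximum likelihood (ML) estimate, with the variance multiplied by $1+1/n_{\mathrm R}$.

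His proof builds on Chen, Simpson and Ying (2000), hereafter CSY. It uses their quasi-diagonalization of the likelihood, their control of its boundary term, and two-parameter uniform bounds for weighted chi-square sums. It then applies a Taylor expansion with a bound on the third derivative. Consistency of the minimizers of (1.3) needs a further argument from CSY, based on the first $n^{1/3}$ frequencies.

The aim of this paper is a proof that needs none of these ingredients. It rests on two observations.

1. At fixed $c=b\theta$, the absolute values of all the entries of the $\theta$-derivative of the influence matrix have a bounded sum. Moving $\theta$ to $\theta_0$ therefore changes the score, divided by $\theta$, by only $O_p(\log n)$, uniformly.
2. At $\theta=\theta_0$ the problem is exactly diagonal, and the score is a centered sum plus $c-c_0$ times a positive sum.

Several ingredients have precedents. The exact-trace form of the second observation is equation (14) in the arXiv version of Tang, Zhang and Banerjee (2021). They treat Matérn models with a fixed range, using eigenvalue assumptions and equivalence of measures. Kaufman and Shaby (2013) reduce an estimated range to a fixed one in the noiseless case, by monotonicity. Du, Zhang and Mandrekar (2009) use entrywise estimates for the Ornstein–Uhlenbeck precision matrix to study tapering. The maximum principle is the classical bound for inverses of diagonally dominant matrices (Varah (1975)). Trigonometric diagonalization of Brownian motion plus noise is also standard (e.g. Gloter and Jacod (2001)).

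Among related results, Stein, Chen and Anitescu (2013) bound the covariance of a symmetrized randomized score, built from Bernoulli vectors, by $1+1/n_{\mathrm R}$ times the Fisher information. Castruccio (2026) develops a much more general infill theory for the exact likelihood, with measurement error and an estimated range. The contribution here is the first observation, and the short route it opens to the randomized results.

One statement has to be corrected. Theorem 3.4 of Girard (2006) asserts that the joint minimizer of (1.3) over $D$ gives a consistent estimate of $c_0$ and is an approximate root of (1.2). We prove the first assertion for every $D$, with a rate. The second is false in general (Proposition 3.1), and we give two ways to repair it.

Section 2 recalls the results for the exact likelihood. Section 3 states the randomized results, with the theorems numbered as in Girard (2006). Section 4 contains the proofs and Section 5 some closing comments.

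## 2. Background for the exact likelihood

The following results are due to CSY. We give them in the form used by Girard (2006), who added the case of a fixed $\theta_1$. They serve only for comparison and are not used in the proofs.

### 2.1. Case $\theta_0$ known

**Theorem 2.1.** *If $\hat b$ is consistent and $S_{\theta_0}(\hat b)=o_p(n^{1/4})$, then*
$$n^{1/4}(\hat b-b_0)\to_{\mathcal D}N(0,\,4\sqrt2\,\theta_0^{-1/2}b_0^{3/2}).$$
*This applies to any minimizer of $l(\cdot,\theta_0)$ over $[\underline b,\overline b]$.*

### 2.2. Case $\theta_0$ unknown

**Theorem 2.2.** *If $(\tilde b,\tilde\theta)\in D$, $\tilde b\tilde\theta$ is consistent for $c_0$ and $S_{\tilde\theta}(\tilde b)=o_p(n^{1/4})$, then*
$$n^{1/4}(\tilde b\tilde\theta-c_0)\to_{\mathcal D}N(0,\,4\sqrt2\,c_0^{3/2}).$$
*The conclusion holds for any minimizer of $l$ over $D$. It also holds for any minimizer over $[\underline b,\overline b]\times\{\theta_1\}$ when $\underline b<c_0/\theta_1<\overline b$.*

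Both theorems also follow from Section 4, on taking $Q=\operatorname{tr}$; see Section 5.

## 3. Results

Throughout, the model is (1.1), $n_{\mathrm R}\ge1$ is fixed, and $n\to\infty$. A term is $O_p(a_n)$ *uniformly* on a set if the supremum of its absolute value over that set is $O_p(a_n)$. We write "w.h.p." for "with probability tending to one".

The results are built on one expansion, which is global in the parameters.

**Lemma 3.1.** *There are random variables $U_n$, not depending on $(b,\theta)$, such that*

$$n^{-1/4}U_n\to_{\mathcal D}N\Big(0,\;2(1+n_{\mathrm R}^{-1})(8c_0^3)^{-1/2}\Big)\tag{3.1}$$

*and, with $c=b\theta$, uniformly on every compact subset of $(0,\infty)^2$,*

$$\theta^{-1}\,{}^{\mathrm R}S_\theta(b)=U_n+(c-c_0)\Big\{\sqrt{n/(8c^3)}+O_p(n^{1/4})\Big\}+O_p(\log n).\tag{3.2}$$

### 3.1. Case $\theta_0$ known

**Theorem 3.1.** *Let $\hat b$ be an estimate that lies in $[\underline b,\overline b]$ w.h.p., as every consistent estimate does. If ${}^{\mathrm R}S_{\theta_0}(\hat b)=o_p(n^{1/4})$, then*

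$$n^{1/4}(\hat b-b_0)\to_{\mathcal D}N\Big(0,\;(1+n_{\mathrm R}^{-1})\,4\sqrt2\,\theta_0^{-1/2}b_0^{3/2}\Big).$$

**Theorem 3.2.** *Any minimizer of ${}^{\mathrm R}l(\cdot,\theta_0)$ over $[\underline b,\overline b]$ is w.h.p. an exact root of ${}^{\mathrm R}S_{\theta_0}$. It is therefore consistent and has the limit law of Theorem 3.1.*

### 3.2. Case $\theta_0$ unknown

The main theorem is the following.

**Theorem 3.3.** *Let $(\tilde b,\tilde\theta)$ be an estimate that lies w.h.p. in a fixed compact subset of $(0,\infty)^2$, such as $D$. If ${}^{\mathrm R}S_{\tilde\theta}(\tilde b)=o_p(n^{1/4})$, then*

$$n^{1/4}(\tilde b\tilde\theta-c_0)\to_{\mathcal D}N\Big(0,\;(1+n_{\mathrm R}^{-1})\,4\sqrt2\,c_0^{3/2}\Big).\tag{3.3}$$

**Remark 3.1.** The original statement assumes in addition that $\tilde b\tilde\theta$ is consistent. Restriction to a compact search domain is a standing convention there, and it cannot simply be dropped. Indeed, (4.4) and (4.8) below show that $(nc_0,1/n)$ is an approximate root, and its product is exactly $c_0$.

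**Theorem 3.4.** *Let $(\tilde b,\tilde\theta)$ minimize ${}^{\mathrm R}l$ over $D$.*

*(i) For every $D$, we have $\tilde b\tilde\theta-c_0=O_p(n^{-1/4})$.*

*(ii) If $\underline b\,\overline\theta<c_0<\overline b\,\underline\theta$, then ${}^{\mathrm R}S_{\tilde\theta}(\tilde b)=0$ w.h.p., and (3.3) holds.*

*(iii) Suppose instead that $b_1$ is replaced in (1.3) by $u_1/\theta$, for a fixed $u_1>0$. Then, for every $D$, ${}^{\mathrm R}S_{\tilde\theta}(\tilde b)=O_p(\log n)$, and (3.3) holds.*

**Theorem 3.5.** *Let $\theta_1>0$ satisfy $\underline b<c_0/\theta_1<\overline b$. Any minimizer $\tilde b$ of ${}^{\mathrm R}l(\cdot,\theta_1)$ over $[\underline b,\overline b]$ is w.h.p. an exact root of ${}^{\mathrm R}S_{\theta_1}$, and (3.3) holds with $\tilde\theta=\theta_1$.*

Some condition on $D$ is needed in Theorem 3.4(ii).

**Proposition 3.1.** *Fix $\underline\theta<\theta_0<\overline\theta$, and take $b_1=b_0$ and $D=[b_0-\delta,b_0+\delta]\times[\underline\theta,\overline\theta]$. For every sufficiently small $\delta>0$, a minimizer $(\tilde b,\tilde\theta)$ of ${}^{\mathrm R}l$ over $D$ satisfies neither ${}^{\mathrm R}S_{\tilde\theta}(\tilde b)=o_p(n^{1/4})$ nor (3.3).*

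## 4. Proofs

The main theorem needs only Sections 4.1 and 4.3.

Fix a compact set of parameters $(b,\theta)$. Let $\mathcal C\subset(0,\infty)$ be a compact interval containing $c_0$, $u_1$ and all the products $b\theta$ and $b_1\theta$. Let $\theta^*$ be an upper bound for $\theta_0$ and all the $\theta$'s. Constants $C$ do not depend on $n$, $c\in\mathcal C$ or $\theta\in[0,\theta^*]$. A dot denotes the derivative of a function of one variable.

For a matrix $N$, put $\|N\|=\sum_{i,j}|N_{ij}|$. Let $\kappa_n$ be the maximum of $1$ and the squared coordinates of $\mathbf y,\mathbf w^1,\dots,\mathbf w^{n_{\mathrm R}}$. There are $O(n)$ such coordinates, each centered normal with variance at most $1+b_0$. A union bound gives $\kappa_n=O_p(\log n)$. Clearly

$$|\mathbf y'N\mathbf y|,\quad |Q(N)|,\quad |\operatorname{tr}N|\;\le\;\kappa_n\|N\|.\tag{4.1}$$

### 4.1. Proof of Lemma 3.1

**Step 1: removing $\theta$.** Put $t=\theta/n$ and $\rho=e^{-t}$. Since $K(\theta)$ is the covariance matrix of a first-order autoregression,

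$$\mathbf x'K(\theta)^{-1}\mathbf x=x_0^2+\frac1{1-\rho^2}\sum_{i=1}^n(x_i-\rho x_{i-1})^2,\qquad \det K(\theta)=(1-\rho^2)^n .$$

Let $L$ be the symmetric matrix with $\mathbf x'L\mathbf x=\sum_{i=1}^n(x_i-x_{i-1})^2$, and let $J=\operatorname{diag}(1,0,\dots,0,1)$. Expanding the squares gives

$$M(\theta):=\theta K(\theta)^{-1}=n\{f(t)L+g(t)I+h(t)J\},\tag{4.2}$$

where

$$f(t)=\frac{t}{2\sinh t},\qquad g(t)=t\tanh\frac t2,\qquad h(t)=\frac{t}{1+e^t}.$$

These functions are smooth on $\mathbb R$ and nonnegative for $t\ge0$. So (4.2) extends to $\theta=0$, with $M(0)=nL/2$. As $f$ and $g$ are even, $\dot f(t)$ and $\dot g(t)$ are $O(1/n)$. Since $\|L\|=4n$, $\|I\|=n+1$ and $\|J\|=2$, we get

$$\|\dot M(\theta)\|=\|\dot f(t)L+\dot g(t)I+\dot h(t)J\|\le C .$$

Define $H=H(c,\theta)=(I+M(\theta)/c)^{-1}$, so that $A_\theta(b)=H(b\theta,\theta)$. Given a vector $\mathbf x$, choose $i$ with $|x_i|$ maximal, and change the sign of $\mathbf x$ if needed so that $x_i\ge0$. Then $(L\mathbf x)_i\ge0$, and hence $(H^{-1}\mathbf x)_i\ge x_i$. Thus $H$ does not increase the supremum norm, which means that its absolute row sums are at most $1$. By symmetry, so are its absolute column sums.

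It follows that multiplication by $H$, on either side, does not increase $\|\cdot\|$. From $\partial_\theta H=-H\dot MH/c$ we obtain

$$\|\partial_\theta H\|\le C,\qquad\|\partial_\theta(H^2)\|\le C.\tag{4.3}$$

By (1.2), $\theta^{-1}\,{}^{\mathrm R}S_\theta(b)=G(b\theta,\theta)$, where

$$G(c,\theta)=c^{-1}\{Q(H)-\mathbf y'(H-H^2)\mathbf y\}.$$

Integrating (4.3) in $\theta$ and applying (4.1) gives

$$|G(c,\theta)-G(c,\theta_0)|\le C\kappa_n\qquad(c\in\mathcal C,\ 0\le\theta\le\theta^*).\tag{4.4}$$

**Step 2: one trace.** By (4.3), $\operatorname{tr}H(c,\theta_0)^2=\operatorname{tr}H(c,0)^2+O(1)$. The matrix $L$ has eigenvalues $4\sin^2\frac{\pi k}{2n+2}$, $k=0,\dots,n$, with eigenvectors $\big(\cos\frac{\pi k(2i+1)}{2n+2}\big)_i$. With $a=2n/c$, it follows that

$$\operatorname{tr}H(c,0)^2=\sum_{k=0}^n\Big(1+a\sin^2\frac{\pi k}{2n+2}\Big)^{-2}.$$

The terms decrease and lie in $[0,1]$, so the sum is within $1$ of

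$$\frac{2n+2}{\pi}\int_0^{\pi/2}\frac{\mathrm dv}{(1+a\sin^2v)^2}=\frac{(n+1)(2+a)}{2(1+a)^{3/2}}=\sqrt{nc/8}+O(1).$$

Let $\mu_0,\dots,\mu_n>0$ be the eigenvalues of $M(\theta_0)$, and put $d_k(c)=1/(c+\mu_k)$. The eigenvalues of $H(c,\theta_0)$ are $c\,d_k(c)$. Hence, uniformly on $\mathcal C$,

$$\sum_kd_k(c)^2=\sqrt{n/(8c^3)}+O(1),\qquad 0<d_k(c)\le C.\tag{4.5}$$

**Step 3: weighted sums.** Let $\zeta_0,\dots,\zeta_n$ be i.i.d. and centered, with a law not depending on $n$, variance $\sigma^2$ and a finite fourth moment. Put $T_j(c)=\sum_kd_k(c)^j\zeta_k$ for $j\ge1$. By (4.5), $\operatorname{var}T_j(c)\le C_j\sqrt n$. Since $\dot T_j=-jT_{j+1}$,

$$E\sup_{\mathcal C}|T_j|\le E|T_j(c_0)|+j\int_{\mathcal C}E|T_{j+1}(c)|\,\mathrm dc=O(n^{1/4}).\tag{4.6}$$

The weights $d_k(c_0)$ are bounded and the sum of their squares diverges. Lyapunov's theorem and (4.5) therefore give

$$n^{-1/4}T_1(c_0)\to_{\mathcal D}N\big(0,\sigma^2(8c_0^3)^{-1/2}\big).\tag{4.7}$$

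**Step 4: the identity.** Work in an orthonormal eigenbasis of $M(\theta_0)$. The covariance of $\mathbf y$ is $I+c_0M(\theta_0)^{-1}$, so its $k$th squared coordinate is $X_k(c_0+\mu_k)/\mu_k$, where the $X_k$ are i.i.d. $\chi^2_1$. Let $V_k$ be the average of the $k$th squared coordinates of the $\mathbf w^r$. The $V_k$ are i.i.d. $\chi^2_{n_{\mathrm R}}/n_{\mathrm R}$ and independent of the $X_k$. Then

$$G(c,\theta_0)=\sum_kd_k(c)V_k-\sum_kd_k(c)^2(c_0+\mu_k)X_k .$$

Writing $c_0+\mu_k=1/d_k(c)-(c-c_0)$ turns this into

$$G(c,\theta_0)=\sum_kd_k(c)(V_k-X_k)+(c-c_0)\sum_kd_k(c)^2X_k.\tag{4.8}$$

Let $U_n=\sum_kd_k(c_0)(V_k-X_k)$. As $\operatorname{var}(V_k-X_k)=2(1+n_{\mathrm R}^{-1})$, the limit (3.1) is (4.7).

By the mean value theorem and (4.6) with $j=2$, the first sum in (4.8) is $U_n+(c-c_0)O_p(n^{1/4})$. By (4.5), and (4.6) with $\zeta_k=X_k-1$, the second sum is $\sqrt{n/(8c^3)}+O_p(n^{1/4})$. Both estimates are uniform on $\mathcal C$. Together with (4.4) they give (3.2). ∎

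The expression in braces in (3.2) is w.h.p. bounded below by a positive multiple of $\sqrt n$, while $U_n=O_p(n^{1/4})$. This has two immediate consequences on any compact set of parameters.

**(A)** For each $\varepsilon>0$, w.h.p. ${}^{\mathrm R}S_\theta(b)$ has the strict sign of $b\theta-c_0$ at all points where $|b\theta-c_0|\ge\varepsilon$.

**(B)** If ${}^{\mathrm R}S_{\tilde\theta}(\tilde b)=O_p(n^{1/4})$, then $\tilde b\tilde\theta-c_0=O_p(n^{-1/4})$.

### 4.2. Proofs of Theorems 3.2, 3.4 and 3.5

We prove here the statements about the score and the rate. The limit laws then follow from Theorems 3.1 and 3.3.

**Theorems 3.2, 3.5 and 3.4(ii).** In each case, (A) shows that w.h.p.

$${}^{\mathrm R}S_\theta(\underline b)<0<{}^{\mathrm R}S_\theta(\overline b)$$

simultaneously for all the admissible values of $\theta$. Since ${}^{\mathrm R}S_\theta(b)=\partial_b\,{}^{\mathrm R}l$, the $b$-coordinate of a minimizer is then interior, and the score vanishes there. ∎

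**Theorem 3.4(i) and (iii).** Put $p=b\,\partial_b{}^{\mathrm R}l$ and $q=\theta\,\partial_\theta{}^{\mathrm R}l$. Let $u=u(\theta)$ be $b_1\theta$ in case (i) and $u_1$ in case (iii). In the coordinates $(c,\theta)$ the criterion is

$$F(c,\theta)=\mathbf y'[I-H(c,\theta)]\mathbf y+\int_u^cQ(H(v,\theta))\frac{\mathrm dv}v+\operatorname{logdet}[uI+M(\theta)]-\operatorname{logdet}M(\theta),$$

and $q-p=\theta\,\partial_\theta F$.

Differentiate first with $u$ held fixed. The first two terms contribute $O(\kappa_n)$, by (4.1) and (4.3). The third contributes $u^{-1}\operatorname{tr}\{H(u,\theta)\dot M\}=O(1)$. For the fourth, the formula for $\det K(\theta)$ gives

$$\frac{\mathrm d}{\mathrm d\theta}\operatorname{logdet}M(\theta)=\frac{n+1}\theta-\frac2{e^{2\theta/n}-1}=O(1)\qquad\text{on }[\underline\theta,\overline\theta].$$

In case (iii) there is no other contribution, so $p-q=O_p(\log n)$ uniformly on $D$.

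In case (i), the dependence of $u$ on $\theta$ adds $\operatorname{tr}H(u,\theta)-Q(H(u,\theta))$ to $\theta\,\partial_\theta F$. By (4.1) and (4.3), we may replace $H(u,\theta)$ by $H(u,\theta_0)$ at a cost of $O(\kappa_n)$. Hence, uniformly on $D$,

$$p-q=b_1\theta\,W(b_1\theta)+O_p(\log n),\qquad W(u):=\sum_kd_k(u)(V_k-1).\tag{4.9}$$

This is $O_p(n^{1/4})$ by (4.6).

Now $\underline b\,\underline\theta<c_0<\overline b\,\overline\theta$, so (A) shows that w.h.p. neither $(\underline b,\underline\theta)$ nor $(\overline b,\overline\theta)$ is a minimizer. At every other point of $D$, some coordinate can be increased and some coordinate can be decreased. At a minimizer this forces $\min(p,q)\le0\le\max(p,q)$, and so

$$|\tilde b\;{}^{\mathrm R}S_{\tilde\theta}(\tilde b)|=|p|\le|p-q|.$$

This proves the bound on the score in (iii) and, by (B), proves (i). ∎

### 4.3. Proofs of Theorems 3.1 and 3.3

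Suppose that ${}^{\mathrm R}S_{\tilde\theta}(\tilde b)=O_p(n^{1/4})$, and put $\tilde c=\tilde b\tilde\theta$. By (B), $\tilde c\to c_0$ in probability. Solving (3.2) for $\tilde c-c_0$ gives

$$n^{1/4}(\tilde c-c_0)=\sqrt{8c_0^3}\;n^{-1/4}\big\{\tilde\theta^{-1}\,{}^{\mathrm R}S_{\tilde\theta}(\tilde b)-U_n\big\}+o_p(1).\tag{4.10}$$

If the score is $o_p(n^{1/4})$, then (3.1) shows that the limit is centered normal with variance

$$2(1+n_{\mathrm R}^{-1})\sqrt{8c_0^3}=(1+n_{\mathrm R}^{-1})\,4\sqrt2\,c_0^{3/2}.$$

This is Theorem 3.3. Taking $\tilde\theta=\theta_0$ and dividing by $\theta_0$ gives Theorem 3.1. ∎

### 4.4. Proof of Proposition 3.1

Choose $\delta_0\in(0,b_0)$ such that $c_0/b\in(\underline\theta,\overline\theta)$ whenever $|b-b_0|\le\delta_0$. Use one interval $\mathcal C$ for all $\delta\le\delta_0$, and put

$$\Gamma_n=n^{-1/4}\sup_{\mathcal C}\big(|W|+|\dot W|\big).$$

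This variable does not depend on $\delta$, and it is $O_p(1)$ by (4.6). The constants $C$ below do not depend on $\delta$ either.

Fix $\delta\le\delta_0$. By Theorem 3.4(i), $\tilde\theta=\tilde c/\tilde b$ is w.h.p. interior to $[\underline\theta,\overline\theta]$, so $q=0$ at the minimizer. Then (4.9) gives

$$\tilde\theta^{-1}\,{}^{\mathrm R}S_{\tilde\theta}(\tilde b)=(b_0/\tilde b)\,W(b_0\tilde\theta)+O_p(\log n).$$

Since $|\tilde b-b_0|\le\delta$ and $|b_0\tilde\theta-c_0|\le C\delta+o_p(1)$, we obtain

$$n^{-1/4}\big|\tilde\theta^{-1}\,{}^{\mathrm R}S_{\tilde\theta}(\tilde b)-W(c_0)\big|\le C\delta\,\Gamma_n+o_p(1).\tag{4.11}$$

By (4.7), $n^{-1/4}W(c_0)$ has a nondegenerate normal limit. For small $\delta$, the score is therefore not $o_p(n^{1/4})$.

Next, $W(c_0)-U_n=\sum_kd_k(c_0)(X_k-1)$. By (4.10), (4.11) and (4.7), $n^{1/4}(\tilde c-c_0)$ is within $C\delta\,\Gamma_n+o_p(1)$ of a variable that converges in law to $N(0,4\sqrt2\,c_0^{3/2})$. For small $\delta$ this excludes the limit (3.3), whose variance is larger by the fixed factor $1+n_{\mathrm R}^{-1}$. ∎

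## 5. Discussion

The factor $1+1/n_{\mathrm R}$ can be read directly from (4.8): it is the ratio $\operatorname{var}(V_k-X_k)/\operatorname{var}X_k$.

With the exact trace, $Q=\operatorname{tr}$, we have ${}^{\mathrm R}l=l$, $V_k=1$ and $W=0$. Sections 4.1–4.3 then apply with $n_{\mathrm R}^{-1}=0$, and (4.9) shows that the score at the joint ML estimate is $O_p(\log n)$ on every $D$. This proves Theorems 2.1 and 2.2 as well.

Formula (4.9) also explains the counterexample. With a fixed anchor $b_1$, the simulation error in (1.3) has a slope of order $n^{1/4}$ along the ridge $b\theta=c_0$, where the exact likelihood is nearly flat. This slope can push the minimizer to a side $b=\underline b$ or $b=\overline b$ of the rectangle, where the score need not be small. Anchoring the integral at a fixed value of $b\theta$ removes the slope. Like the original criterion, the modified one requires one log-determinant for each value of $\theta$.

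We have not determined the limit law of the joint minimizer of the unmodified criterion when the condition of Theorem 3.4(ii) fails. Nor have we treated an unknown noise variance, irregular sites, or the additive models raised by Girard (2006). The covariance model and the design enter the proof of Lemma 3.1 only through (4.4) and (4.5), so these are the two estimates to seek for other covariances and designs.
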